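# Hierarchical Clustering of Data Streams in Arbitrary Metrics: Universality of Hyperplanes and an All-or-Nothing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical clustering algorithm is *sequential* if it only inserts leaves and the distribution of its tree does not depend on the arrival order. Random hyperplane cuts give good sequential algorithms for $\ell_1$ and $\ell_2$. We determine when a sequential algorithm can detect clusters in an arbitrary $n$-point metric space. The answer is governed by one number $\kappa$, the least distortion with which the metric can be written as the fourth power of a Euclidean distance. If two clusters are separated by a factor well above $\kappa$, hyperplane cuts in a feature space recover them. If the factor is well below $\kappa/2^{O(\log^* n)}$, every sequential algorithm has two clusters on which each bounded part of its tree is nearly independent of the cluster labels. In particular, no sequential algorithm beats the random tree's CKMM Revenue ratio by a constant in high-dimensional $\ell_p$ with $p>2$, or under edit distance. The main step converts any random linear order that weakly preserves locality into a locality-sensitive hash function.

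## 1. Introduction

Hierarchical clustering (HC) arranges data as the leaves of a binary tree. When the data arrive as a stream, two properties are attractive. A new item should be attached without rearranging the existing tree, and the result should not depend on the arrival order. Rajagopalan et al. (2021) call this combination the *sequential property*.

They show that recursive cutting by random hyperplanes has this property. Two instances, Random Cut Tree (RCT) for $\ell_1$ and Uniform Radial Random Hyperplane (URRH) for $\ell_2$, approximate the CKMM Revenue within a factor of about $0.9$. A random tree guarantees $2/3$. They close by proposing to replace hyperplanes with richer classes of separators. Behind that proposal are two questions. Which metrics admit a useful sequential algorithm? Is there a mechanism for building one other than hyperplanes?

**Contributions.** We answer both questions for every finite metric space, up to a factor $2^{O(\log^* n)}$. Our lower bounds assume nothing about running time, memory, or the shape of the cuts.

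(i) The cluster separation that sequential algorithms need is a Euclidean distortion parameter $\kappa$ of the space (Theorem 3.2). Above this threshold, URRH composed with a feature map recovers the clusters. Below it, every sequential algorithm is blind on some instance.

(ii) A random linear order that distinguishes distant balls even slightly yields a locality-sensitive hash function (Theorem 4.1). An iterated logarithm is unavoidable in this conversion (Proposition 4.5).

(iii) The best sequential ratio for the CKMM Revenue lies between $\frac23+\frac1{600\kappa}$ and $\frac23+2^{O(\log^* n)}\kappa^{-1/7}$ (Theorem 5.1). Thus hyperplanes in a feature space match any advantage over the random tree, up to a polynomial and the $\log^*$ factor.

(iv) For $\ell_p^D$ with $p>2$, and for edit distance on strings of length $D$, this ratio tends to $2/3$ as $D$ grows (Table 1).

**Related work.**

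*Consistent trees and orders.* RCT is due to Guha et al. (2016). Closely related processes are the Mondrian process (Roy & Teh, 2008) and STIT tessellations (Nagel & Weiss, 2005). Nagel & Biehler (2013) show that STIT tessellations are the only consistent members of a certain class of cell division processes.

The closest lower bound we know is by Angel et al. (2014): the only consistent random ordering of the class of *all* finite metric spaces is the uniform one. Through leaf orders, this rules out an isometry-invariant sequential algorithm that works in all metrics at once. It does not decide the question for a given space.

*Impossibility results.* The axioms of Kleinberg (2002) become satisfiable for hierarchies (Kuroda et al., 2026; see also Carlsson & Mémoli, 2010). The limits on incremental and streaming clustering of Ackerman & Dasgupta (2014) and Assadi et al. (2022) come from bounded memory.

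*Hashing and embeddings.* Locality-sensitive hashing is due to Indyk & Motwani (1998). Chan et al. (2020) build locality-sensitive orders from space partitions, and Theorem 4.1 goes in the opposite direction. Andoni et al. (2015) prove that sketching and embedding are equivalent for norms. Our passage from hashing to embedding (Lemma 3.4) uses Hölder extension as they and Johnson & Randrianarivony (2006) do, followed by the sum over scales of Assouad (1983). We claim no novelty for that step. Other borrowed ideas are credited where they appear.

## 2. Preliminaries and basic notation

Throughout, $(X,d)$ is a metric space with $n\ge2$ points. It is the universe of possible items, for example all binary strings of a given length. We write $\log^* n$ for the number of applications of $\log_2$ needed to bring $n$ to at most $1$, and TV for total variation distance.

An *input* is a sequence $x=(x_1,\dots,x_m)\in X^m$, with repetitions allowed. Put $d_{ij}=d(x_i,x_j)$. An HC algorithm $A$ maps $x$ to a random rooted binary tree $A(x)$ with leaves $1,\dots,m$. It may depend on $X$ in any way.

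In a tree $T$, let $|T_{ij}|$ be the number of leaves below the lowest common ancestor of $i$ and $j$. We write $ij|k$ if $k$ is not among them. The CKMM Revenue (Cohen-Addad et al., 2019), to be maximized, and the MW Cost (Rajagopalan et al., 2021), to be minimized, are
$$\mathrm{Rev}(T)=\sum_{i<j}d_{ij}|T_{ij}|,\qquad \mathrm{Cost}(T)=\sum_{i<j}d_{ij}\,(m-|T_{ij}|).$$
Counting by triplets gives
$$\mathrm{Rev}(T)=2\sum_{i<j}d_{ij}+\sum_{\text{triplets }ij|k}(d_{ik}+d_{jk}).\tag{1}$$
Approximation ratios compare the expected value with the optimum, in the worst case over inputs from $X$.

The *restriction* of a tree to a set of leaves is obtained by deleting the other leaves and suppressing nodes with one child.

**Definition 2.1.** *$A$ is* sequential *if, for every input $x$ and all distinct indices $i_1,\dots,i_k$, the restriction of $A(x)$ to these leaves, with $i_j$ renamed $j$, is distributed as $A(x_{i_1},\dots,x_{i_k})$.*

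This restates the definition of Rajagopalan et al. (2021). The case $k=m$ is order invariance. The case $(1,\dots,m-1)$ says that the new tree can be obtained from the old one by inserting a leaf, drawn from the appropriate conditional distribution. Together these cases imply all others. The algorithm RANDOM, which returns a uniformly random tree, is sequential. So is any fixed mixture of sequential algorithms.

**Definition 2.2.** *The* kernel distortion *$\kappa=\kappa(X)$ is the least number for which some map $\Phi$ from $X$ to a Euclidean space satisfies*
$$d(x,y)\le\|\Phi(x)-\Phi(y)\|^4\le\kappa\, d(x,y)\qquad\text{for all }x,y\in X.$$

URRH splits a Euclidean point set by a hyperplane drawn from the isometry-invariant measure, conditioned on splitting the set, and recurses. *Kernel URRH* runs URRH on $\Phi(x_1),\dots,\Phi(x_m)$ and arranges copies of the same point by RANDOM.

**Fact 2.3.** *Kernel URRH is sequential. If $d_{ik}>0$, then $ij|k$ fails with probability at most $(\kappa\, d_{ij}/d_{ik})^{1/4}$.*

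For a linear order $\prec$ on $X$, the *Kolmogorov distance* between distributions $\mu,\nu$ on $X$ is
$$K_\prec(\mu,\nu)=\max_{t\in X}\big|\mu\{x\preceq t\}-\nu\{x\preceq t\}\big|.$$
We omit the subscript when the order is clear. The two masses of any interval differ by at most $2K(\mu,\nu)$.

An *$(r,R)$-hash* is a random partition of $X$ that separates each pair at distance at most $r$ with probability at most $1/100$, and each pair at distance at least $R$ with probability at least $1/2$.

## 3. The threshold for sequential hierarchical clustering

We test algorithms on two tight clusters that lie far apart.

**Definition 3.1.** *Distributions $\mu_0,\mu_1$ on $X$ form a* $g$-separated pair *if there are distinct $z_0,z_1\in X$ such that each $\mu_b$ is supported within distance $d(z_0,z_1)/g$ of $z_b$.*

*For labels $\sigma\in\{0,1\}^m$, let $T_\sigma=A(x)$, where the $x_i\sim\mu_{\sigma_i}$ are independent. The algorithm $A$ is* $\varepsilon$-blind *on the pair if*
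$$\mathrm{TV}(T_\sigma,T_{\sigma'})\le m^2\varepsilon\qquad\text{for all }m\text{ and all }\sigma,\sigma'\in\{0,1\}^m.$$

For a sequential algorithm, this bound also applies to any fixed $m$ items of a longer stream. Blindness refers to no objective function.

**Theorem 3.2.** *There is a universal constant $C$ such that the following hold for every $n$-point metric space, every $g\ge4$ and every $\varepsilon\in(0,1]$.*

*(a) For every $g$-separated pair and every nonconstant $\sigma\in\{0,1\}^m$, the root of Kernel URRH splits the items exactly by label with probability at least $1-m(4\kappa/g)^{1/4}$.*

*(b) If $g\le\varepsilon^6\kappa/C^{\log^* n}$, then every sequential algorithm is $\varepsilon$-blind on some $g$-separated pair.*

Part (a) follows quickly from Fact 2.3. For part (b), we take an algorithm that is never blind and construct a feature map from it, passing through linear orders and hash functions. The first and last steps are the next two lemmas. The middle step is the subject of Section 4. Complete proofs are in the supplementary material below.

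**Lemma 3.3.** *For every sequential algorithm there is a random linear order $\prec$ on $X$ such that, for all distributions $\mu_0,\mu_1$ and all $\sigma,\sigma'\in\{0,1\}^m$,*
$$\mathrm{TV}(T_\sigma,T_{\sigma'})\le4m^2\,\mathbb E K_\prec(\mu_0,\mu_1).$$

**Lemma 3.4.** *If $G\ge1$ and $X$ has an $(r,Gr)$-hash for every $r>0$, then $\kappa(X)\le144^2G$.*

**Remark 3.5.** Part (b) needs both halves of the sequential property. Let $g>4$. Single linkage is order invariant and recovers the two clusters in every metric. An insertion-only rule also recovers them. If the new item's distance to the nearest earlier item exceeds the diameter of the earlier items, attach it above the root. Otherwise make it the sibling of that nearest item.

## 4. From orders to hash functions

**Theorem 4.1.** *Let $r,R>0$ and $\varepsilon\in(0,1]$. Suppose a random linear order on $X$ satisfies $\mathbb E K_\prec(\mu,\nu)\ge\varepsilon$ whenever $\mu$ and $\nu$ are supported in balls of radius $r$ whose centers are at distance at least $R$. Then $X$ has an $(r/L,R)$-hash, where $L=2^{O(\log^* n)}/\varepsilon^6$ depends only on $n$ and $\varepsilon$.*

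There are two difficulties. First, the hypothesis gives no direct control over the positions of nearby points. Second, an order has no scale at which to cut. One ball may occupy a short interval while another is spread over the whole order.

To meet the first difficulty, we replace each point by the distribution of a short random walk started there.

**Lemma 4.2.** *Let $w$ be a symmetric probability distribution on pairs $(x,y)$ with $d(x,y)\le\rho$, and let $L\ge1$ be an integer. There are distributions $\mu_x$ for $x\in X$, each supported within distance $L\rho$ of $x$, such that every linear order on $X$ satisfies*
$$\mathbb E_{(x,y)\sim w}\,K(\mu_x,\mu_y)^3\le\frac3{2L}.$$

The bound is free of $n$, although the threshold attaining $K$ may depend on the pair. The proof combines reversibility of the walk with the identity behind the two-sample test of Lehmann (1951).

To meet the second difficulty, we let each distribution select a position within its own range, in a stable way.

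**Lemma 4.3.** *For every $N$ there is a random map $\iota$ from distributions on $[N]$ to $[N]$ such that $\min\operatorname{supp}\mu\le\iota(\mu)\le\max\operatorname{supp}\mu$ always, and*
$$\mathbb P[\iota(\mu)\ne\iota(\nu)]\le\Lambda(N)\,K(\mu,\nu),\qquad\Lambda(N)=O(12^{\log^* N}).$$

The recursion on dyadic scales in its proof comes from algorithms for private interior points (Bun et al., 2015) and replicable medians (Impagliazzo et al., 2022). We need stability in Kolmogorov distance, under which close distributions can have disjoint supports. Applying $\iota$ to a random window of quantiles gives a hash function for distributions.

**Lemma 4.4.** *For every $\delta\in(0,1)$ there is a random map $H$ on distributions on $[N]$ with*
$$K(\mu,\nu)-\delta\ \le\ \mathbb P[H(\mu)\ne H(\nu)]\ \le\ \Lambda(N)K(\mu,\nu)/\delta.$$

The map $x\mapsto H(\mu_x)$ separates each distant pair with noticeable probability, and rarely separates a pair drawn from $w$. The minimax theorem removes the dependence on $w$ and gives Theorem 4.1.

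The dependence on $n$ in that theorem cannot be removed.

**Proposition 4.5.** *There are arbitrarily large $n$-point spaces, with radii $r,R$ and a deterministic order satisfying the hypothesis of Theorem 4.1 for $\varepsilon=1$, in which every $(r/L,R)$-hash has $L=\Omega(\log^* n)$.*

## 5. Approximation guarantees

**Theorem 5.1.** *On every $n$-point metric space:*

*(a) A mixture of Kernel URRH and RANDOM has CKMM Revenue ratio at least $\frac23+\frac1{600\kappa}$.*

*(b) Every sequential algorithm has CKMM Revenue ratio at most $\frac23+2^{O(\log^* n)}\kappa^{-1/7}$.*

*(c) Every sequential algorithm has MW Cost ratio at least $\kappa/2^{O(\log^* n)}$.*

Consequently, if any sequential algorithm achieves $\frac23+\gamma$, then the mixture in (a) achieves $\frac23+\gamma^7/2^{O(\log^* n)}$.

| Space | $\kappa$ | Best sequential CKMM ratio |
|---|---|---|
| $\ell_1$, $\ell_2$ | $1$ | at least $2\sqrt6-4$ (Rajagopalan et al., 2021) |
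| $\ell_p^D$, fixed $p\in(2,\infty]$ | $\Theta(D^{1/2-1/p})$ | $\frac23+D^{-\Theta(1)}$ |
| Edit distance on $\{0,1\}^D$ | $\Omega(\log D/\log\log D)$ | at most $\frac23+(\log D)^{-1/7+o(1)}$ |
| Worst $n$-point metric | $\Theta(\log n)$ | $\frac23+(\log n)^{-\Theta(1)}$ |

Table 1: Examples. For infinite spaces, entries refer to the worst case over finite subsets.

**Corollary 5.2.** *The bounds in Table 1 hold. For $p>2$, every sequential algorithm on $\ell_p^D$ has MW Cost ratio at least $D^{1/2-1/p}/2^{O(\log^* D)}$, while ordinary URRH achieves $2D^{1/2-1/p}$.*

## 6. Conclusions and open questions

Sequential hierarchical clustering can detect well-separated clusters essentially when the metric admits locality-sensitive hashing. When it can, a feature map followed by random hyperplanes suffices. No richer class of separators lowers the required separation by more than a factor $2^{O(\log^* n)}$.

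Three questions remain open.

- Proposition 4.5 concerns one pair of radii. We do not know whether Theorem 3.2, which involves all scales, needs any dependence on $n$.
- The two CKMM bounds in Theorem 5.1 match only up to a polynomial.
- A near-optimal $\Phi$ can be found by semidefinite programming in time polynomial in $n$. An efficient construction for exponentially large universes is a separate problem.

## References

Ackerman, M. and Dasgupta, S. Incremental clustering: The case for extra clusters. In *NeurIPS*, 2014.

Andoni, A. and Krauthgamer, R. The computational hardness of estimating edit distance. *SIAM J. Comput.*, 39(6), 2010.

Andoni, A., Krauthgamer, R., and Razenshteyn, I. Sketching and embedding are equivalent for norms. In *STOC*, 2015.

Angel, O., Kechris, A. S., and Lyons, R. Random orderings and unique ergodicity of automorphism groups. *J. Eur. Math. Soc.*, 16, 2014.

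Assadi, S., Chatziafratis, V., Łącki, J., Mirrokni, V., and Wang, C. Hierarchical clustering in graph streams: Single-pass algorithms and space lower bounds. In *COLT*, 2022.

Assouad, P. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111, 1983.

Bourgain, J. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 52, 1985.

Bun, M., Nissim, K., Stemmer, U., and Vadhan, S. Differentially private release and learning of threshold functions. In *FOCS*, 2015.

Carlsson, G. and Mémoli, F. Characterization, stability and convergence of hierarchical clustering methods. *JMLR*, 11, 2010.

Chan, T. M., Har-Peled, S., and Jones, M. On locality-sensitive orderings and their applications. *SIAM J. Comput.*, 49(3), 2020.

Cohen-Addad, V., Kanade, V., Mallmann-Trenn, F., and Mathieu, C. Hierarchical clustering: Objective functions and algorithms. *J. ACM*, 66(4), 2019.

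Erdős, P. and Rado, R. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.*, 1952.

Guha, S., Mishra, N., Roy, G., and Schrijvers, O. Robust random cut forest based anomaly detection on streams. In *ICML*, 2016.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. In *STOC*, 2022.

Indyk, P. and Motwani, R. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*, 1998.

Johnson, W. B. and Randrianarivony, N. L. $\ell_p$ ($p>2$) does not coarsely embed into a Hilbert space. *Proc. AMS*, 134, 2006.

Kalton, N. J. Coarse and uniform embeddings into reflexive spaces. *Q. J. Math.*, 58, 2007.

Kleinberg, J. An impossibility theorem for clustering. In *NeurIPS*, 2002.

Kuroda, D., Dreveton, M., Grossglauser, M., and Thiran, P. Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance. arXiv:2609.11173, 2026.

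Kushilevitz, E., Ostrovsky, R., and Rabani, Y. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 30(2), 2000.

Lehmann, E. L. Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.*, 22, 1951.

Mendel, M. and Naor, A. Metric cotype. *Ann. of Math.*, 168, 2008.

Minty, G. J. On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. *Bull. AMS*, 76, 1970.

Nagel, W. and Biehler, E. On the consistency of cell division processes. arXiv:1312.0397, 2013.

Nagel, W. and Weiss, V. Crack STIT tessellations: Characterization of stationary random tessellations stable with respect to iteration. *Adv. Appl. Probab.*, 37, 2005.

Rajagopalan, A., Vitale, F., Vainstein, D., Citovsky, G., Procopiuc, C. M., and Gentile, C. Hierarchical clustering of data streams: Scalable algorithms and approximation guarantees. In *ICML*, 2021.

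Roy, D. M. and Teh, Y. W. The Mondrian process. In *NeurIPS*, 2008.

Schoenberg, I. J. Metric spaces and positive definite functions. *Trans. AMS*, 44, 1938.

## A. Supplementary material for Sections 2 and 3

### A.1. Proof of Fact 2.3

Rajagopalan et al. (2021, Lemmas B.2 and C.2) show two things about URRH. Its tree restricted to a subset is distributed as its tree on that subset. For three distinct points with Euclidean distances $\rho_{ij},\rho_{ik},\rho_{jk}$,
$$\mathbb P[ij|k]=\frac{\rho_{ik}+\rho_{jk}-\rho_{ij}}{\rho_{ij}+\rho_{ik}+\rho_{jk}}.$$
Arranging copies by RANDOM preserves the restriction property, so Kernel URRH is sequential.

The denominator above is at least $2\rho_{ik}$. Hence the failure probability is at most $\rho_{ij}/\rho_{ik}\le(\kappa d_{ij}/d_{ik})^{1/4}$. If $x_i=x_j\neq x_k$, the failure probability is zero. If $x_j=x_k$, the claimed bound is at least one. □

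### A.2. Proof of Lemma 3.3

Run $A$ on a list containing each point of $X$ once. Order the two children of each node by an independent fair coin, and let $\prec$ be the resulting order of the leaves.

It suffices to show that changing one label changes the distribution of the tree by at most $4m\,\mathbb EK_\prec(\mu_0,\mu_1)$. By order invariance, assume that the last label changes. We may assume $m\ge2$ and condition on $x_1,\dots,x_{m-1}$.

Run $A$ on $x_1,\dots,x_{m-1}$ followed by the list of $X$. Order children by fair coins, and call the result $S$. Call its first $m-1$ leaves *old*, and identify its other leaves with $X$. Definition 2.1 has two consequences.

- The order that $S$ induces on $X$ is distributed as $\prec$.
- For each $y\in X$, the restriction $S_y$ of $S$ to the old leaves and $y$, viewed as an unordered tree, is distributed as $A(x_1,\dots,x_{m-1},y)$.

Fix $S$, and let $K$ be the Kolmogorov distance between $\mu_0$ and $\mu_1$ in its order. The restriction of $S$ to the old leaves has $2m-3$ nodes. The tree $S_y$ is determined by the node $v$ among these that receives $y$ as its sibling.

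The nodes of $S$ that have the same old descendants as $v$ form a path. Let $v^-$ be its lowest node and $v^+$ its highest. Then $y$ becomes the sibling of $v$ exactly when $y$ is below $v^+$ and not below $v^-$. The set of such $y$ is a difference of two nested intervals, so its masses under $\mu_0$ and $\mu_1$ differ by at most $4K$.

The distributions of $S_y$ for $y\sim\mu_0$ and $y\sim\mu_1$ are therefore at total variation distance at most $\frac12(2m-3)\cdot4K\le4mK$. Averaging over $S$ and $x_1,\dots,x_{m-1}$ finishes the proof. □

### A.3. Proof of Lemma 3.4

We use the theorem of Minty (1970). A map $f$ from a subset of a metric space into a Hilbert space with $\|f(x)-f(y)\|^2\le c\,d(x,y)$ extends to the whole space with the same bound.

Fix $r$ and an $(r,Gr)$-hash. Define $f(x)$ with one coordinate for each partition $\Pi$ and block $B\in\Pi$, equal to $\sqrt{\mathbb P[\Pi]/2}\cdot\mathbf 1[x\in B]$. Then $\|f(x)\|\le1$, and $\|f(x)-f(y)\|^2$ is the probability that $x$ and $y$ are separated.

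Let $Y\subseteq X$ be a maximal set with pairwise distances at least $r/100$. For distinct $x,y\in Y$ we have $\|f(x)-f(y)\|^2\le d(x,y)/r$. Indeed, the left side is at most $1/100$ when $d(x,y)\le r$, and is always at most $1$.

Extend $f|_Y$ to $X$ by Minty's theorem and project onto the unit ball. The resulting map $f_r$ agrees with $f$ on $Y$ and satisfies
$$\|f_r(x)-f_r(y)\|^2\le\min\{4,\ d(x,y)/r\}.$$
Every point is within $r/100$ of $Y$. If $d(x,y)\ge2Gr$, the points of $Y$ nearest to $x$ and $y$ are at least $Gr$ apart. In that case
$$\|f_r(x)-f_r(y)\|\ge\tfrac1{\sqrt2}-\tfrac2{10}>\tfrac12.$$

Fix $x_0\in X$ and put
$$\Phi(x)=\bigoplus_{j\in\mathbb Z}2^{j/4}\big(f_{2^j}(x)-f_{2^j}(x_0)\big).$$
For $t=d(x,y)>0$,
$$\tfrac18\sqrt{t/G}\ \le\ \|\Phi(x)-\Phi(y)\|^2\ \le\ \sum_j2^{j/2}\min\{4,t/2^j\}\ \le\ 18\sqrt t.$$
The lower bound is the contribution of the largest $j$ with $2G\cdot2^j\le t$. Squaring and rescaling $\Phi$ gives $\kappa\le144^2G$. □

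### A.4. Proof of Theorem 3.2

(a) Scale so that $d(z_0,z_1)=1$. Distances within a cluster are at most $2/g$, and distances across are at least $1-2/g\ge1/2$.

Fix an item $a$ with label $0$ and an item $b$ with label $1$. For every other item $i$, require $ai|b$ if $\sigma_i=0$, and $bi|a$ if $\sigma_i=1$. By Fact 2.3, each requirement fails with probability at most $(4\kappa/g)^{1/4}$. If all of them hold, the two children of the lowest common ancestor of $a$ and $b$ contain exactly the two label classes.

(b) Suppose a sequential algorithm is $\varepsilon$-blind on no $g$-separated pair. By Lemma 3.3, its random order satisfies $\mathbb EK_\prec(\mu_0,\mu_1)>\varepsilon/4$ for every such pair.

For every $R>0$, distributions supported in balls of radius $R/g$ with centers at least $R$ apart are $g$-separated. Theorem 4.1, proved in Appendix B, therefore gives an $(R/(gL),R)$-hash for every $R$, with $L=2^{O(\log^* n)}/\varepsilon^6$. By Lemma 3.4,
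$$\kappa\le144^2gL<C^{\log^* n}g/\varepsilon^6$$
for a large enough universal $C$. This contradicts the assumption on $g$. □

## B. Supplementary material for Section 4

Write $\operatorname{clip}(u)=\min\{1,\max\{0,u\}\}$.

### B.1. Proof of Lemma 4.2

Let $\pi$ be the marginal of $w$. Define a Markov kernel by $P(x,y)=w(x,y)/\pi(x)$ when $\pi(x)>0$, and by $P(x,x)=1$ otherwise. Put
$$\mu_x=\frac1L\sum_{t=0}^{L-1}P^t(x,\cdot).$$
Each step has length at most $\rho$, which gives the claim about supports. The distribution $\bar\mu_x=\sum_yP(x,y)\mu_y$ is the same average taken over $t=1,\dots,L$. Hence
$$\mathrm{TV}(\mu_x,\bar\mu_x)\le1/L.\tag2$$

Fix an order and use it to identify $X$ with $[n]$. For a distribution $\mu$, spread the mass of each $t$ uniformly over $(t-1,t]$, and let $F_\mu$ be the resulting continuous distribution function. Then $\sup|F_\mu-F_\nu|=K(\mu,\nu)$. Define
$$B(\mu,\nu)=\int F_\mu(1-F_\mu)\,dF_\nu.$$
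This is linear in $\nu$, its integrand lies in $[0,\frac14]$, and $B(\mu,\mu)=\frac16$. By (2),
$$\mathbb E_{(x,y)\sim w}B(\mu_x,\mu_y)=\mathbb E_{x\sim\pi}B(\mu_x,\bar\mu_x)\ge\frac16-\frac1{4L}.\tag3$$
Since $w$ is symmetric, the same bound holds for $\mathbb E B(\mu_y,\mu_x)$.

Now let $F=F_\mu$ and $G=F_\nu$. Integration by parts gives $\int F\,dG+\int G\,dF=1$ and $\int F^2dG=1-2\int FG\,dF$. Together with $\int F^2dF=\frac13$, these give Lehmann's identity:
$$B(\mu,\nu)+B(\nu,\mu)=2\int FG\,dF-\int G^2dF=\frac13-\int(F-G)^2dF.\tag4$$

The left side of (4) is symmetric in $\mu$ and $\nu$. We may thus assume that $F(t_0)-G(t_0)=K(\mu,\nu)$ for some $t_0$. For $t\le t_0$ we have $F(t)-G(t)\ge F(t)-G(t_0)$. Substituting $u=F(t)$,
$$\int(F-G)^2dF\ge\int_{G(t_0)}^{F(t_0)}(u-G(t_0))^2du=\frac{K(\mu,\nu)^3}3.$$
Combining this with (3) and (4) gives $\frac13\mathbb EK(\mu_x,\mu_y)^3\le\frac1{2L}$. □

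### B.2. Proof of Lemma 4.3

All random choices are shared between inputs. Let $F$ be the ordinary distribution function of $\mu$, with $F(0)=0$, and put $K=K(\mu,\nu)$.

For $N\le4$, draw $u$ uniformly from $(0,1)$ and output the least $t$ with $F(t)\ge u$. The outputs for $\mu$ and $\nu$ differ with probability at most $3K$.

For $N\ge5$, put $\ell=\lceil\log_2N\rceil$, so that $\ell+1<N$. Regard $\mu$ as a distribution on $[2^\ell]$. For $0\le j\le\ell$, the *blocks of level $j$* are the intervals $(a2^j,(a+1)2^j]$.

*Choosing a level.* Let $M_\mu(j)$ be the largest mass of a block of level $j$. It is nondecreasing in $j$, and $M_\mu(\ell)=1$. Let $\mu^*$ be the distribution on $\{0,\dots,\ell\}$ with distribution function
$$j\mapsto\operatorname{clip}(6M_\mu(j)-4).$$
Since $|M_\mu(j)-M_\nu(j)|\le2K$, we have $K(\mu^*,\nu^*)\le12K$.

Apply the map for $\ell+1$ points to $\mu^*$, obtaining a level $j$. Because $j\ge\min\operatorname{supp}\mu^*$, we have $M_\mu(j)>\frac23$. Because $j\le\max\operatorname{supp}\mu^*$, either $j=0$ or $M_\mu(j-1)<\frac56$.

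*Choosing a point.* Let $I=(t_1,t_3]$ be the unique block of level $j$ with mass above $\frac23$. If $j=0$, output its only point, which is in the support of $\mu$.

Otherwise let $t_2=(t_1+t_3)/2$ and $c_i=F(t_i)$. Then
$$c_1<\tfrac13,\qquad c_3>\tfrac23,\qquad c_2-c_1<\tfrac56,\qquad c_3-c_2<\tfrac56.$$
Some $c_i$ lies in $[\frac1{12},\frac{11}{12}]$, since otherwise one of the two increments would exceed $\frac56$. Draw an independent $\theta$ uniformly from $(0,\frac1{12})$, and output the first $t_i$ with $\min\{c_i,1-c_i\}\ge\theta$. This point has $0<F(t_i)<1$, so it lies between the extremes of the support.

*Stability.* We claim that $\Lambda(N)=12\Lambda(\ell+1)+36$ is a valid constant. We may assume $K<\frac1{12}$, as the bound is trivial otherwise.

The levels chosen for $\mu$ and $\nu$ differ with probability at most $12\Lambda(\ell+1)K$. If they agree, then $\nu(I)>\frac23-2K>\frac12$, so the chosen blocks agree too. The outputs can then differ only if, for some $i$, the threshold $\theta$ lies between the values of $\min\{c_i,1-c_i\}$ for $\mu$ and for $\nu$. This has probability at most $3\cdot12K$, which proves the claim.

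The map $N\mapsto\lceil\log_2N\rceil+1$ reaches a value at most $4$ within $\log^*N+O(1)$ steps. Hence $\Lambda(N)=O(12^{\log^*N})$. □

### B.3. Proof of Lemma 4.4

Let $F,G$ be the distribution functions of $\mu,\nu$. Draw $u$ uniformly from $[0,1-\delta]$, independently of $\iota$. Let $\mu^u$ have distribution function $\operatorname{clip}((F-u)/\delta)$, and set $H(\mu)=\iota(\mu^u)$. The upper bound follows from $K(\mu^u,\nu^u)\le K(\mu,\nu)/\delta$.

For the lower bound, we may assume $F(t)-G(t)=K(\mu,\nu)>\delta$ for some $t$. With probability at least $K(\mu,\nu)-\delta$, we have $u\in[G(t),F(t)-\delta]$. Then $\mu^u$ is supported on points at most $t$, and $\nu^u$ on points greater than $t$. It follows that $H(\mu)\le t<H(\nu)$. □

### B.4. Proof of Theorem 4.1

Put
$$\Lambda=\Lambda(n),\qquad L=\big\lceil2(600\Lambda/\varepsilon^2)^3\big\rceil.$$
Call a pair *near* if its distance is at most $r/L$, and *far* if its distance is at least $R$. Let $\mathcal Q$ be the set of distributions on partitions of $X$ that separate every far pair with probability at least $\varepsilon/2$. This set is compact and convex.

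Let $w$ be any distribution on near pairs. Symmetrize it, which does not affect separation probabilities. Take the distributions $\mu_x$ of Lemma 4.2 with $\rho=r/L$. Each is supported within distance $r$ of $x$, and none depends on the order.

Draw $\prec$ and use it to identify $X$ with $[n]$. Independently draw $H$ from Lemma 4.4 with $\delta=\varepsilon/2$. Partition $X$ by the value of $H(\mu_x)$.

A far pair $(x,y)$ is separated with probability at least $\mathbb EK_\prec(\mu_x,\mu_y)-\varepsilon/2\ge\varepsilon/2$. So this random partition belongs to $\mathcal Q$. By Lemmas 4.2 and 4.4 and Jensen's inequality, a pair drawn from $w$ is separated with probability at most
$$\frac{2\Lambda}{\varepsilon}\Big(\frac3{2L}\Big)^{1/3}\le\frac{\varepsilon}{300}.$$

Since $w$ was arbitrary, the minimax theorem gives one member of $\mathcal Q$ that separates every near pair with probability at most $\varepsilon/300$. Take the common refinement of $\lceil2/\varepsilon\rceil\le3/\varepsilon$ independent samples from it. Near pairs are separated with probability at most $1/100$. Far pairs are separated with probability at least $1-e^{-1}>1/2$. □

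### B.5. Proof of Proposition 4.5

This is a finite version of the argument of Kalton (2007) for interlacing graphs. Let $s$ be a multiple of $4$. Let $X$ consist of the $s$-element subsets of $[N]$, with $N$ chosen below, and put
$$d(a,b)=\max_t\big||a\cap[t]|-|b\cap[t]|\big|.$$
Order the sets by their $(s/2)$-th smallest element, breaking ties arbitrarily. Take $r=s/4$ and $R=s$.

If $d(a,b)=s$, then up to symmetry $a\subseteq[t]$ and $b\cap[t]=\emptyset$ for some $t$. The $(s/2)$-th element is at most $t$ throughout the ball of radius $r$ around $a$, and exceeds $t$ throughout the ball around $b$. So the hypothesis of Theorem 4.1 holds with $\varepsilon=1$.

Suppose a $(1,s)$-hash exists. As in A.3, there are unit vectors $f(a)$ such that $\langle f(a),f(b)\rangle$ is the probability that $a$ and $b$ are not separated.

Put $M=10^4s^4$. Color each $2s$-subset of $[N]$ by the table of values $\lfloor M\langle f(a),f(b)\rangle\rfloor$ over its $s$-subsets $a,b$, indexed by position. There are at most $(M+1)^{16^s}$ colors. The Ramsey bound of Erdős & Rado (1952) is a tower of height $O(s)$ for these parameters. So we can choose $N$ with $\log^*N=O(s)$ such that some set of $2M+4s$ elements is monochromatic.

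Reserve the $s$ largest elements of this set for padding unions to size $2s$, and call the rest $W$. Within $W$, the relative order pattern of $(a,b)$ determines $\langle f(a),f(b)\rangle$ up to $1/M$.

Consider two patterns of disjoint sets that differ by swapping an element of $a$ with an adjacent element of $b$. Place $b$ and the other $s-1$ elements of $a$ in $W$, leaving $M$ free positions immediately on each side of that element of $b$. Let $U^-$ and $U^+$ be the averages of $f(a)$ as the remaining element of $a$ ranges over the left and the right positions.

Any two of these $2M$ sets have the same relative pattern. Expanding the square therefore gives $\|U^--U^+\|^2\le4/M$. Taking inner products with $f(b)$ shows that the values for the two patterns differ by at most $2/\sqrt M+2/M\le4/\sqrt M$.

Fewer than $s^2$ swaps lead from the alternating pattern to the pattern in which all of $a$ precedes all of $b$. The first has distance $1$ and inner product at least $0.99$. The second has distance $s$ and inner product at most $0.5$. But the total change is at most $4s^2/\sqrt M=0.04$, a contradiction.

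Hence every $(r/L,R)$-hash has $L>s/4$. Since $n\le N^s$, we have $\log^*n=O(s)$. □

## C. Supplementary material for Section 5

### C.1. Proof of Theorem 5.1

(a) Run Kernel URRH with probability $\lambda=1/(100\kappa)$, and RANDOM otherwise. The first sum in (1) is the same for all trees, so it suffices to compare triplet terms.

Take a triplet with side lengths $c\le b\le a$, where $a>0$. Every tree earns at most $a+b$ on it, and at least $b+c\ge(a+b)/2$. RANDOM earns $\frac23(a+b+c)$ in expectation.

If $c\le a/(81\kappa)$, Fact 2.3 shows that Kernel URRH joins the closest pair first with probability at least $\frac23$. It therefore earns at least $\frac56(a+b)$. The mixture earns at least the fraction $\frac23+\frac\lambda6=\frac23+\frac1{600\kappa}$ of $a+b$.

Otherwise $c\ge(a+b)/(162\kappa)$, and the fraction is at least
$$(1-\lambda)\Big(\frac23+\frac1{243\kappa}\Big)+\frac\lambda2\ \ge\ \frac23+\frac{0.99}{243\kappa}-\frac1{600\kappa}\ \ge\ \frac23+\frac1{600\kappa}.$$

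(b) Put $\varepsilon=(C^{\log^*n}/\kappa)^{1/7}$. We show that the ratio is at most $\frac23+32\varepsilon$, which is trivial if $\varepsilon>\frac14$.

Otherwise apply Theorem 3.2(b) with $g=1/\varepsilon$, and scale the resulting pair so that $d(z_0,z_1)=1$. Draw $m$ items with independent uniform labels. Then $d_{ij}$ is within $2\varepsilon$ of $\mathbf 1[\sigma_i\ne\sigma_j]$.

By order invariance, $T_{000}$ is uniform on the three trees with three leaves. Given the labels, the restriction of the output to any triplet is therefore within total variation distance $9\varepsilon$ of uniform. With the distances $\mathbf 1[\sigma_i\ne\sigma_j]$, a triplet term lies in $[0,2]$, and a uniform tree earns $1$ in expectation. By (1),
$$\mathbb E\,\mathrm{Rev}(A(x))\le\tbinom m3(1+18\varepsilon+4\varepsilon)+O(m^2).$$

A triplet has both labels with probability $\frac34$. A tree that first splits by label earns at least $2-4\varepsilon$ on each such triplet. So the expected optimum is at least $\binom m3\cdot\frac32(1-2\varepsilon)$. Letting $m\to\infty$, the ratio is at most
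$$\frac23\cdot\frac{1+22\varepsilon}{1-2\varepsilon}\le\frac23+32\varepsilon.$$

(c) Put $\varepsilon=1/54$ and $g=\varepsilon^6\kappa/C^{\log^*n}$. We show that the ratio is at least $g/8$, which is trivial if $g<4$.

Otherwise take the pair from Theorem 3.2(b), scaled as before, and the labels $\sigma=001$. On three items, the MW Cost is the distance between the two sibling leaves. The optimum is thus at most $2/g$. The algorithm outputs $12|3$ with probability at most $\frac13+9\varepsilon=\frac12$. Its expected cost is therefore at least $\frac12(1-2/g)\ge\frac14$. □

### C.2. Proof of Corollary 5.2

By Theorem 5.1, it suffices to bound $\kappa$ and to control the size of the spaces used for lower bounds.

*Upper bounds.* By Schoenberg (1938), the fourth root of an $\ell_1$ or $\ell_2$ metric embeds isometrically in Hilbert space. So $\kappa=1$ for these metrics, and in general $\kappa$ is at most the Euclidean distortion. That distortion is at most $D^{1/2-1/p}$ for $\ell_p^D$ with $p>2$, and is $O(\log n)$ for every $n$-point metric (Bourgain, 1985).

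URRH is a $2$-approximation for the Euclidean MW Cost (Rajagopalan et al., 2021, Theorem 5.2). It is therefore a $2D^{1/2-1/p}$-approximation in $\ell_p^D$.

*Lower bound for $\ell_p$.* We use the Fourier argument for metric cotype (Mendel & Naor, 2008). Let $k=\lfloor D/2\rfloor\ge16$, and choose an even $q$ with $\sqrt k/2\le q\le\sqrt k$. Place $\mathbb Z_q^k$ in $\ell_p^{2k}$ by sending each coordinate to the corresponding $q$-th root of unity in the plane. This set has $n\le k^k$ points, so $\log^*n\le\log^*D+O(1)$.

A step $\frac q2e_j$ has length at least $1$. A step $\eta\in\{0,1\}^k$ has length at most $4\pi k^{1/p-1/2}$. Let $\chi$ be a character with $t$ nonzero frequencies, and take $j$ and $\eta$ uniformly. Since $\cos(\pi/q)\le e^{-1/k}$,
$$\mathbb E_j\big|\chi(\tfrac q2e_j)-1\big|^2\le\frac{4t}k,\qquad
\mathbb E_\eta|\chi(\eta)-1|^2\ge2\big(1-\cos^t(\pi/q)\big)\ge\frac tk.$$
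By Parseval's identity, with $x$ uniform, the map of Definition 2.2 satisfies
$$1\le\mathbb E\|\Phi(x+\tfrac q2e_j)-\Phi(x)\|^2\le4\,\mathbb E\|\Phi(x+\eta)-\Phi(x)\|^2\le4\big(4\pi\kappa\,k^{1/p-1/2}\big)^{1/2}.$$
Hence $\kappa\ge k^{1/2-1/p}/(64\pi)$.

*Edit distance.* Euclidean distances can be compared with a threshold, up to a factor $2$, by a public-coin protocol with $O(1)$ bits (Kushilevitz et al., 2000). Composing with $\Phi$ gives such a protocol for $d$ with factor $16\kappa$. Andoni & Krauthgamer (2010) prove that $O(1)$-bit protocols for edit distance on $\{0,1\}^D$ need factor $\Omega(\log D/\log\log D)$. Here $n=2^D$.

*Worst-case metrics.* On a constant-degree expander, the mean of $\|\Phi(x)-\Phi(y)\|^2$ over all pairs is at most a constant times its mean over edges. The first mean is $\Omega(\sqrt{\log n})$, and the second is at most $\sqrt\kappa$. Hence $\kappa=\Omega(\log n)$. □
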